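# Sharp Batch-Size Thresholds Decide When Varying Stepsizes Invoke Heavier Tails in SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Gürbüzbalaban, Hu, Şimşekli and Zhu characterized the tail-index of SGD for linear regression with finite-state Markovian stepsizes. For isotropic Gaussian inputs in dimension $d$ and batch-size $b\le d-3$, they found that sufficiently small cyclic stepsizes give heavier tails than the constant stepsize with the same mean. We determine the tail-index of every stationary ergodic schedule, conditionally on the stepsizes, and carry the comparison beyond small stepsizes. Two sharp thresholds appear in high dimension. In the infinite-variance regime, every non-constant symmetric schedule makes the tail heavier if $b\le d$, whereas cycles of small amplitude make it *lighter* if $b>d$. If the comparison must hold at all stable stepsizes, the threshold drops to $b=(\kappa_*+o(1))\log d$, with an explicit $\kappa_*\approx1.312$. For small stepsizes we remove the condition $b\le d-3$ and find the exact asymptotics of the tail-index for any input covariance.

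## 1 Introduction

Consider the least squares problem
$$\min_{x\in\mathbb R^d}\ \tfrac12\,\mathbb E\big[(a^Tx-y)^2\big].$$
One-pass stochastic gradient descent (SGD) with stepsizes $\eta_k$ and disjoint batches $\Omega_k$ of size $b$ is the recursion
$$x_k=M_kx_{k-1}+q_k,\qquad M_k=I-\frac{\eta_k}{b}\sum_{i\in\Omega_k}a_ia_i^T,\qquad q_k=\frac{\eta_k}{b}\sum_{i\in\Omega_k}y_ia_i. \tag{1}$$
Multiplicative noise gives its stationary law a polynomial tail, even when the data are light-tailed (Gürbüzbalaban et al., 2021; Hodgkinson and Mahoney, 2021). The exponent of this tail has been linked to generalization, so it is natural to ask how the schedule affects it.

The closest work is Gürbüzbalaban, Hu, Şimşekli and Zhu (2023), cited below as [GHSZ]. Their Theorem 2 characterizes the tail-index for finite-state Markovian stepsizes, assuming that a moment equation has a unique positive root. For isotropic Gaussian inputs, their Proposition 5 orders the tail-indices of two-state Markovian, i.i.d., cyclic and constant stepsizes. The last link in this ordering, cyclic versus constant, is their Proposition 3. It needs $d\ge b+3$ and sufficiently small stepsizes. Since the tail-index diverges as the stepsize vanishes, it does not reach the infinite-variance regime.

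**Contributions.** We write $\alpha_c$ for the tail-index of the constant stepsize with the same mean as the schedule.

- For general data and any stable stationary ergodic schedule, the tail-index given the stepsizes exists and is the root of a moment equation. Existence of the root is proved rather than assumed (Theorem 1). For isotropic Gaussian inputs, this index depends only on the marginal law of the stepsize.
- For isotropic Gaussian inputs, large $d$ and $\alpha_c<2$, all non-constant symmetric schedules have heavier tails than the constant stepsize **if and only if $b\le d$** (Theorem 2).
- In the same model, the comparison holds at **every stable stepsize** if $b\le(\kappa_*-\varepsilon)\log d$, and fails at some stepsize if $b\ge(\kappa_*+\varepsilon)\log d$ (Theorem 3). That theorem also contains [GHSZ, Prop. 3] for all $b$ and $d$.
- For Gaussian inputs with any covariance, the ratio of the tail-index to $\alpha_c$ tends to the mean stepsize divided by the largest stepsize as the schedule is scaled down (Theorem 4).

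## 2 Technical Background and Literature Review

**Setting.** We assume throughout:

- **(A1)** The pairs $(a_i,y_i)$ are i.i.d., with a density on $\mathbb R^{d+1}$ and finite moments of all orders. The support of $a_i$ is $\mathbb R^d$.
- **(A2)** The schedule $(\eta_k)_{k\in\mathbb Z}$ is stationary, ergodic and independent of the data, with values in a compact interval $[\eta_l,\eta_u]\subset(0,\infty)$.

A cyclic schedule satisfies (A2) once its phase is chosen uniformly. We write $\mathbb P_\eta$ and $\mathbb E_\eta$ for probability and expectation given the whole schedule.

Let $\Pi_k=M_0M_{-1}\cdots M_{1-k}$ and $\rho=\inf_k k^{-1}\mathbb E\log\|\Pi_k\|$. The schedule is *stable* if $\rho<0$. In that case
$$x_\infty=\sum_{k\ge0}\Pi_kq_{-k}$$
converges almost surely. It is the value at time $0$ of the unique stationary solution of (1), and the iterates converge to it in law (Brandt, 1986; Bougerol and Picard, 1992). We define the *averaged tail-index* by
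$$\alpha^{\rm av}=\sup\{s\ge0:\mathbb E\|x_\infty\|^s<\infty\}.$$
If $x_\infty$ has a power-law tail, $\alpha^{\rm av}$ is its exponent.

**Tail-index in SGD.** Power laws for affine recursions go back to Kesten (1973) and Goldie (1991). For constant stepsize, Damek and Mentemeier (2024) corrected and extended the results of Gürbüzbalaban et al. (2021), and Jiao and Keller-Ressel (2024) bounded the tail-index of a diffusion approximation. Neither paper compares schedules.

**Markovian coefficients.** For scalar models driven by a Markov chain, the tail-index solves a spectral radius equation (de Saporta, 2005; Roitershtein, 2007; Beare and Toda, 2022). The effect of mixing on such spectral radii was studied by Karlin (1982) and Altenberg (2012). Proposition 2 below adapts these known ideas.

## 3 Main Results

**Stochastic Gradient Descent with Stationary Stepsizes.** For $s\ge0$ let
$$\Lambda(s)=\lim_{k\to\infty}k^{-1}\log\mathbb E_\eta\|\Pi_k\|^s .$$
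By Kingman's subadditive ergodic theorem, the limit exists almost surely and is deterministic.

**Theorem 1.** *For a stable schedule, $\Lambda$ has a unique positive zero $\alpha$. For almost every realization of the schedule,*
$$\lim_{t\to\infty}\frac{\log\mathbb P_\eta(\|x_\infty\|>t)}{\log t}=-\alpha .$$

It follows that $\alpha^{\rm av}\le\alpha<\infty$. For cyclic schedules $\alpha^{\rm av}=\alpha$, because there are finitely many phases.

The index becomes explicit under the assumption used for the comparisons in [GHSZ]:

- **(A3)** $a_i\sim\mathcal N(0,\sigma^2I_d)$.

Put $\theta=\sigma^2\eta/b$ and $n=b+d-1$. Let $X\sim\chi^2_b$ and $Y\sim\chi^2_{d-1}$ be independent. Then $R=X+Y\sim\chi^2_n$ and $B=X/R$ are independent. With $T=\theta R$ and $w=T-1$, define
$$Z=(1-\theta X)^2+\theta^2XY=1-B+Bw^2=1+BT(T-2),\qquad h(s,\theta)=\mathbb EZ^{s/2}. \tag{2}$$
Under (A3), Lemma 2 gives
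$$\Lambda(s)=\mathbb E\log h(s,\theta_0),\qquad \theta_k=\sigma^2\eta_k/b. \tag{3}$$
Hence, conditionally on the stepsizes, random and cyclic schedules with the same marginal law have the same tail-index.

The logarithmic form of Theorem 1 cannot in general be replaced by an exact power law.

**Proposition 1.** *Assume (A3), and let the schedule be stable, i.i.d. and non-constant. Then $\limsup_{t\to\infty}t^\alpha\,\mathbb P_\eta(\|x_\infty\|>t)=\infty$ almost surely.*

**Stochastic Gradient Descent with Markovian Stepsizes.** Let $\theta_k=\vartheta(J_k)$, where $\vartheta$ is non-constant and $J_k$ is a stationary irreducible finite chain with transition matrix $P$ and law $\mu$. Put $D_s=\operatorname{diag}(h(s,\vartheta(i)))$, and write $\operatorname{spr}$ for the spectral radius.

**Proposition 2.** *Assume (A3) and stability. Then $\alpha^{\rm av}$ is the unique positive solution of $\operatorname{spr}(PD_s)=1$. If $P$ and $P'$ are both $\mu$-reversible and $\langle f,(P-P')f\rangle_\mu>0$ for all non-constant $f$, then $\alpha^{\rm av}(P)<\alpha^{\rm av}(P')$.*

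Thus a reversible chain has a heavier averaged tail than i.i.d. stepsizes if its nontrivial eigenvalues are positive, and a lighter one if they are negative. With two states, this is the transition at switching probability $1/2$ in [GHSZ, Prop. 5].

## 4 Comparisons of Tail-Indices

Let $\bar\eta$ be a stable constant stepsize with tail-index $\alpha_c$, and put $\bar\theta=\sigma^2\bar\eta/b$. We compare it with schedules of mean $\bar\eta$, setting $\alpha=\alpha^{\rm av}=0$ for unstable ones.

A schedule is *symmetric* if $\eta_0$ and $2\bar\eta-\eta_0$ have the same law. Examples are triangular cycles on an equispaced grid, cosine cycles of even period, and uniform random stepsizes.

Following Wang and Wang (2011), a schedule is *$m$-mixable* if $m$ copies of $\eta_0$ can be coupled to have constant sum. Symmetric schedules are $2$-mixable, and every cycle of length $m$ is $m$-mixable.

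We call $\bar\eta$ *reversing* if, for some $\delta>0$, every non-constant schedule with mean $\bar\eta$ and values in $[\bar\eta-\delta,\bar\eta+\delta]$ is stable and has $\alpha>\alpha_c$. All cycles of small amplitude around a reversing stepsize make the tail strictly lighter.

**Theorem 2.** *Assume (A3). For every $A\ge2$ there is $d_0(A)$ such that the following hold whenever $d\ge d_0(A)$ and $\alpha_c\le A$.*

*(i) If $b\le d$, every non-constant symmetric schedule with mean $\bar\eta$ satisfies $\alpha^{\rm av}\le\alpha<\alpha_c$.*

*(ii) If $b\ge d+2$, or if $b=d+1$ and $\alpha_c<2$, then $\bar\eta$ is reversing.*

Part (i) has no restriction on the amplitude, period or dependence structure of the schedule, and it includes $\alpha_c<1$. For $\alpha_c<2$, the two parts cover every batch-size.

Without a bound on $\alpha_c$, the threshold is much smaller. Let $\omega_*\approx3.591$ be the zero of the increasing function $\varphi(\omega)=\log\omega-1-1/\omega$, and put
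$$\kappa_*=\frac{2}{\log(1+\omega_*)}\approx1.312 .$$

**Theorem 3.** *Assume (A3).*

*(i) For every $m\ge2$ there is a constant $C_m$ with the following property. If*
$$\max(d,\alpha_c)\ge C_m\,b\,(1+\omega_*)^{b/2}, \tag{4}$$
*then every non-constant $m$-mixable schedule with mean $\bar\eta$ satisfies $\alpha^{\rm av}\le\alpha<\alpha_c$. In particular, for fixed $m$ and $\varepsilon>0$, this holds at every stable $\bar\eta$ once $d$ is large and $b\le(\kappa_*-\varepsilon)\log d$.*

*(ii) For every $\varepsilon>0$, all large $d$ and all $b\ge(\kappa_*+\varepsilon)\log d$, there is a reversing stepsize.*

Since $\alpha_c\to\infty$ as $\bar\eta\to0$, condition (4) holds for small stepsizes whatever $b$ and $d$ are. The condition $d\ge b+3$ is therefore unnecessary for small stepsizes, and by (ii) it is insufficient for general ones.

For small stepsizes we can also drop isotropy and quantify the effect.

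**Theorem 4.** *Let $a_i\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Fix $b$, $d$ and a schedule, and put $\eta_{\max}=\operatorname{ess\,sup}\eta_0$. The schedule $(\varepsilon\eta_k)$ is stable for small $\varepsilon$, and its indices satisfy*
$$\lim_{\varepsilon\to0}\varepsilon\alpha=\lim_{\varepsilon\to0}\varepsilon\alpha^{\rm av}=\frac{\omega_*b}{2\|\Sigma\|\eta_{\max}} .$$
*Consequently $\alpha/\alpha_c\to\mathbb E[\eta_0]/\eta_{\max}$.*

## 5 Examples

**A cycle with a lighter tail.** Assume (A3) with $\sigma=1$. Then $h(2,\theta)=1-2\eta+\eta^2(d+b+1)/b$, so $\bar\eta=2b/(d+b+1)$ has $\alpha_c=2$. By (3), alternating between $\bar\eta(1-v)$ and $\bar\eta(1+v)$ gives $\alpha>2$ exactly when
$$0<v^2<\frac{b-d-1}{2b}.$$
For instance, take $d=9$ and $b=30$. The constant stepsize $3/2$ has tail-index $2$. The cycle $(1,2)$ has a larger index, since the product of its two values of $h$ is $\frac13\cdot\frac73<1$.

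**Dependence on $m$ is necessary.** Take $m-1$ steps of size $\bar\eta/2$ followed by one of size $(m+1)\bar\eta/2$. As $m\to\infty$, $\Lambda(\alpha_c)$ tends to $\log h(\alpha_c,\bar\theta/2)$, which is negative by Lemma 2. Long lopsided cycles therefore lighten the tail for every $b$ and $d$.

## 6 Conclusion

Whether a varying stepsize makes the tail of SGD heavier depends on the batch-size. The threshold is $b=d$ in the infinite-variance regime, and $b\sim\kappa_*\log d$ over all stable stepsizes. We have not computed $d_0(A)$, and both thresholds are proved only for isotropic Gaussian inputs. Their analogues for general covariance remain open.

## Appendix A. Technical Lemmas

We write $p=s/2$ and $g(w)=\mathbb E_B(1-B+Bw^2)^p$, so that $h(s,\theta)=\mathbb Eg(T-1)$. Differentiating the density of $T$ shows that $h$ is smooth in $\theta>0$.

**Lemma 1.** *There is $\delta\in(0,1)$ such that, for every stepsize in $[\eta_l,\eta_u]$, all fixed matrices $A,A'$ and all fixed vectors $x,r$,*
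$$\mathbb P(\|AMA'\|\ge\delta\|A\|\|A'\|)\ge\tfrac12,\qquad \mathbb P(\|A(Mx+q)+r\|\ge\delta\|A\|)\ge\tfrac12 .$$

**Proof.** Let $Q_{v,z}=\sum_{i=1}^b(v^Ta_i)\,z^T(a_i,y_i)$. For unit vectors $v\in\mathbb R^d$ and $z\in\mathbb R^{d+1}$, this is a non-constant polynomial of the data, so it has no atoms. There is then $\delta'>0$ with $\mathbb P(|Q_{v,z}-c|\le\delta')\le1/2$ for all such $v,z$ and all real $c$. Otherwise, tightness and compactness would give a limit $(v,z,c)$ with $\mathbb P(Q_{v,z}=c)\ge1/2$.

Now observe that
$$v^TMv'=v^Tv'-\tfrac\eta bQ_{v,(v',0)},\qquad v^T(Mx+q)=v^Tx-\tfrac\eta bQ_{v,(x,-1)},$$
and $\|(x,-1)\|\ge1$. Take $v$ to be a top right singular vector of $A$, and $v'$ a top left singular vector of $A'$. Projecting onto the corresponding left singular vector of $A$ proves both claims. $\square$

**Lemma 2.** *Under (A3), $\mathbb E_\eta\|\Pi_k\|^s$ lies between $\prod_{j=0}^{k-1}h(s,\theta_{-j})$ and $d^{1+s/2}$ times this product. For $s>0$, the function $h(s,\cdot)-1$ has at most one zero in $(0,\infty)$, and it is negative to the left of that zero.*

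**Proof.** For a unit vector $x$, rotation invariance and conditioning on the variables $a_i^Tx$ show that $\|Mx\|^2$ has the law of $Z$ (Gürbüzbalaban et al., 2021). Thus $\mathbb E_\eta\|\Pi_kx\|^s$ equals the product. For the upper bound, use $\|\Pi_k\|\le\sqrt d\max_j\|\Pi_ke_j\|$.

Next, $h(s,\theta)-1$ is a positive multiple of
$$\int_0^\infty\big(g(t-1)-1\big)\,t^{n/2-1}e^{-(t-2)/(2\theta)}\,dt .$$
Since $g(t-1)-1$ has the sign of $t-2$, this integral is strictly increasing in $\theta$. $\square$

**Lemma 3.** *Let $T\sim\theta\chi^2_\nu$ with $\nu\ge1$, and put $\omega=2s\theta$.*

*(a) If $s\ge2$ and $\omega\ge2$, then $\mathbb E(T-1)_+^s\ge e^{s\varphi(\omega)}$.*

*(b) For $0<\delta<1$, $\mathbb E(T-1)_+^s\le\delta^{-\nu/2}e^{s\varphi(\omega/(1-\delta))}$.*

*(c) For $\delta>0$, $\mathbb P(T>2\delta)\le2^{\nu/2}e^{-\delta s/\omega}$.*

**Proof.** Put $\lambda=1/(2\theta)=s/\omega$. For (a) it suffices to take $\nu=1$. Jensen's inequality for the Gamma law and Stirling's lower bound give
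$$\mathbb E(T-1)_+^s=\frac{e^{-\lambda}}{\sqrt\pi\,\lambda^s}\int_0^\infty\frac{u^se^{-u}}{\sqrt{u+\lambda}}\,du\ge\frac{e^{-\lambda}\Gamma(s+1)}{\lambda^s\sqrt{\pi(\lambda+s+1)}}\ge\sqrt{\frac{2s}{\lambda+s+1}}\;e^{s\varphi(\omega)} .$$
Here $\lambda+1\le s$, which proves (a). For (b), use $w_+^s\le(s/(e\mu))^se^{\mu w}$ with $\mu=(1-\delta)\lambda$, together with $\mathbb Ee^{\mu T}=\delta^{-\nu/2}$. For (c), use $\mathbb Ee^{\lambda T/2}=2^{\nu/2}$. $\square$

**Lemma 4.** *Assume (A3). Given $A,m\ge2$, there is $C$ such that the following holds when $d\ge Cb$. For $0<s\le A$ and stable $\bar\theta$, the function $\log h(s,\cdot)$ is strictly convex on $(0,m\bar\theta]$.*

**Proof.** Stability implies $\mathbb E\log Z\le0$ at $\bar\theta$, by Jensen's inequality and $h(\alpha_c,\bar\theta)=1$. Suppose $n\bar\theta\ge3$. On $\{R\ge5n/6\}$ we then have $\log Z\ge\log(1+B)\ge B\log2$. Everywhere, $\log Z\ge-B/(1-B)$. By independence,
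$$\mathbb E\log Z\ge\frac{b\log2}{n}\,\mathbb P(R\ge5n/6)-\frac b{d-3}\,\mathbb P(R<5n/6).$$
The last probability is exponentially small in $n$, so the right side is positive for large $d$. Hence $n\bar\theta<3$.

Differentiating in $\theta$ and dropping a variance term gives $(\log h)''\ge p\,\mathbb E[Z^p(\log Z)'']/h$. The differentiation is justified by $Z\ge1-B$ and $d$ large. With $V=w^2B/(1-B)$,
$$Z^p(\log Z)''=2R^2B(1-B)^{p-1}\,(1-V)(1+V)^{p-2}.$$
For $j=\lceil A\rceil$ we have $(1-V)(1+V)^{p-2}\ge1-C_A(V+V^j)$.

Reweight the probability measure by $R^2B(1-B)^{p-1}$. Then $R\sim\chi^2_{n+4}$, and independently $B/(1-B)$ is a ratio of independent $\chi^2_{b+2}$ and $\chi^2_{d+s-3}$ variables. Since $n\theta\le3m$, the $L^j$ norm of $V$ is at most $C_{A,m}b/d$. So $(\log h)''>0$ when $d/b$ is large. $\square$

## Appendix B. Technical Proofs

### B.1 Proofs of Results in Section 3

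#### Proof of Theorem 1

*The zero.* By Lemma 1 and (A1), $\Lambda$ is finite. It is convex with $\Lambda(0)=0$. By convexity, its defining limit holds for all $s$ outside a single null set.

Stability gives $\mathbb E\log\|\Pi_k\|<0$ for some $k$. For small $s>0$ we then have $\mathbb E\|\Pi_k\|^s<1$, and subadditivity gives $\Lambda(s)<0$.

For a unit vector $x$, we have $\|Mx\|\ge(\eta_l/b)(a_1^Tx)^2-1$. Full support and compactness give $\mathbb P(\|Mx\|\ge2)\ge c>0$, uniformly in $x$ and the stepsize. Hence $\Lambda(s)\ge s\log2+\log c$. So $\Lambda$ has a unique positive zero $\alpha$. It is negative on $(0,\alpha)$ and positive beyond $\alpha$.

*Upper bound.* For $0<s<\alpha$, the quantities $\mathbb E_\eta\|\Pi_kq_{-k}\|^s$ decay geometrically. Thus $\mathbb E_\eta\|x_\infty\|^s<\infty$, and Markov's inequality applies.

*Lower bound.* Write $x_\infty=\Pi_k(M_{-k}x'+q_{-k})+x''$, where $(M_{-k},q_{-k})$ is independent of $(\Pi_k,x',x'')$ under $\mathbb P_\eta$. Lemma 1 gives
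$$\mathbb P_\eta(\|x_\infty\|\ge\delta t)\ge\tfrac12\,\mathbb P_\eta(\|\Pi_k\|\ge t)\qquad\text{for all }k,t. \tag{5}$$

Fix $\alpha<r<s$ and an integer $N\ge2$. Factor $\Pi_{kN}=A_1M^{(1)}\cdots A_kM^{(k)}$, where $A_j$ consists of $N-1$ consecutive factors and $M^{(j)}$ is the next one. Put $\mu_j=(\mathbb E_\eta\|A_j\|^r)^{1/r}$.

If $\mathbb P(W\ge t)\le(\tau/t)^s$ for all $t>0$, then $\mathbb EW^r\le\tau^rs/(s-r)$. So there are $c=c(r,s)>0$ and numbers $t_j>0$ with
$$t_j^s\,\mathbb P_\eta(\|A_j\|\ge t_j)\ge c\mu_j^s .$$
The left side is at most $\mathbb E_\eta\|A_j\|^{s+1}/t_j$, and $\mu_j$ is bounded below by Lemma 1. Hence $t_j\le C_N$ for all $j$.

Submultiplicativity gives $\prod_{j\le k}\mu_j^r\ge C^{-k}\,\mathbb E_\eta\|\Pi_{kN}\|^r$, with $C$ independent of $N$. Since $\Lambda(r)>0$, we can fix $N$ so that $\prod_{j\le k}(\frac c2\delta^s\mu_j^s)\ge e^k$ for all large $k$.

Put $\tau_k=\prod_{j\le k}(\delta t_j)$. Condition on all the $A_j$ and apply Lemma 1 successively to $M^{(1)},\dots,M^{(k)}$. For large $k$ this gives
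$$\mathbb P_\eta(\|\Pi_{kN}\|\ge\tau_k)\ge\prod_{j\le k}\tfrac12\,\mathbb P_\eta(\|A_j\|\ge t_j)\ge e^k\tau_k^{-s}.$$
In particular $\tau_k\to\infty$, while $\tau_{k+1}/\tau_k\le C_N$. Given a large $t$, take the first $k$ with $\delta\tau_k>t$. Then (5) gives $\mathbb P_\eta(\|x_\infty\|>t)\ge c't^{-s}$. Let $s\downarrow\alpha$. $\square$

#### Proof of Proposition 1

By (3) and Lemma 2, $S_k=\sum_{j=0}^{k-1}\log h(\alpha,\theta_{-j})$ is a centered, non-degenerate random walk with bounded steps. Thus $\limsup S_k/\sqrt k=\infty$ almost surely.

The function $\log h(s,\theta)$ is Lipschitz in $s$ near $\alpha$, uniformly over the range of stepsizes. By (5) and Lemma 2, $\mathbb E_\eta\|x_\infty\|^{\alpha-1/k}\ge ce^{S_k}$ for large $k$. A tail bound $Ct^{-\alpha}$ would make the left side $O(k)$, a contradiction. $\square$

#### Proof of Proposition 2

By Lemma 2 and the Perron–Frobenius theorem, $\mathbb E\|\Pi_k\|^s\asymp\operatorname{spr}(PD_s)^k$. So $\log\operatorname{spr}(PD_s)$ is convex in $s$, and it is at least $\Lambda(s)$ by Jensen's inequality. It vanishes at $0$, where first-order perturbation of the Perron root gives the right derivative $\Lambda'(0+)<0$. It therefore has a unique positive zero. The series for $x_\infty$ and (5) identify this zero with $\alpha^{\rm av}$.

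For reversible $P$,
$$\operatorname{spr}(PD_s)=\max_{f\ne0}\frac{\langle f,Pf\rangle_\mu}{\langle f,D_s^{-1}f\rangle_\mu}.$$
At $s=\alpha^{\rm av}(P')$, the maximizer for $P'$ satisfies $P'f=D_s^{-1}f$. If $f$ were constant, then $h(s,\vartheta(i))=1$ for all $i$, contradicting Lemma 2. Hence $\operatorname{spr}(PD_s)>1$. $\square$

### B.2 Proofs of Results in Section 4

For Theorems 2 and 3, we take $s=\alpha_c$, so $h(s,\bar\theta)=1$. We use two consequences of (3) and Theorem 1.

- **(H)** Suppose $\prod_{i=1}^mh(s,\theta^{(i)})>1$ for all positive $\theta^{(1)},\dots,\theta^{(m)}$ that have mean $\bar\theta$ and are not all equal. Then every non-constant $m$-mixable schedule of mean $\bar\eta$ has $\Lambda(s)>0$, so $\alpha<\alpha_c$.
- **(L)** Suppose $\partial_\theta^2\log h(s,\bar\theta)<0$. By Jensen's inequality, non-constant schedules of mean $\bar\eta$ and small amplitude have $s\rho\le\Lambda(s)<0$. So $\bar\eta$ is reversing.

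#### Proof of Theorem 2

It suffices to show that every sequence of admissible $(d,b,\bar\eta)$ with $d\to\infty$ has a subsequence along which the conclusion eventually holds. We may assume that the whole sequence lies in one of the cases $b\le d$, $b=d+1$, $b\ge d+2$, and that $\beta:=b/n\to\beta_0$. If $\beta_0=0$, Lemma 4 and (H) apply. So let $\beta_0>0$.

Use the variable $t=n\theta$, ranging over $I=[0,5]$ in case (i) and $I=[7/4,5]$ in case (ii). Define
$$F(t)=p^{-1}\log h(2p,t/n),\qquad G(t)=\mathbb EZ=1-2\beta t+\beta(1+2/n)t^2,\qquad L=\log G .$$
The expansions below are uniform in $0<p\le A+3$, and their error terms are measured in $C^4(I)$.

*Step 1: expansion.* For every fixed $k$, $\sup_I\mathbb EZ^{-k}=O(1)$. In case (i) this follows from $Z\ge1-B$ and
$$\mathbb E(1-B)^{-k}=\prod_{j=1}^k\frac{n-2j}{d-1-2j}.$$
In case (ii), $Z\ge1/4$ unless $R<6n/7$. That event is independent of $B$ and exponentially unlikely, while the product above is $O(n^k)$. In both cases it follows that $G$ is bounded away from zero.

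Let $\Delta=Z/G-1$ and $m_j=\mathbb E\Delta^j$. We have
$$Z-G=-2t\,\frac{X-\mathbb EX}{n}+t^2\,\frac{XR-\mathbb E[XR]}{n^2}.$$
So $\Delta$ and its first four $t$-derivatives are $O(n^{-1/2})$ in every $L^k$. Taylor's formula gives
$$\mathbb E(1+\Delta)^p=1+p(p-1)\Big[\frac{m_2}2+\frac{p-2}6m_3+\frac{(p-2)(p-3)}{24}m_4+O(n^{-5/2})\Big]. \tag{6}$$
Indeed, the remainder in the bracket is a bounded multiple of $\mathbb E\big[\Delta^5\int_0^1(1-v)^4(1+v\Delta)^{p-5}dv\big]$. After up to four differentiations, each term still has at least five factors that are $\Delta$ or its derivatives. The remaining factor is bounded by fixed positive and negative powers of $Z/G$, so Hölder's inequality applies.

Put $G_0=1+\beta_0t(t-2)$ and $L_0=\log G_0$. In $Z-1=B\cdot T(T-2)$ the two factors are independent, with $n\operatorname{Var}B\to2\beta_0(1-\beta_0)$ and $n\operatorname{Var}(T(T-2))\to8t^2(t-1)^2$. Hence
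$$F=L+\frac{p-1}{n}\big(K+o(1)\big),\qquad K=\frac{\beta_0(1-\beta_0)t^2(t-2)^2+4\beta_0^2t^2(t-1)^2}{G_0^2}. \tag{7}$$

*Step 2: curvature at the zero.* The limit $L_0$ changes sign at $2$. By Lemma 2, the positive zero $\bar t$ of $F$ tends to $2$. At $t_1=2n/(n+2)$ we have exactly
$$L(t_1)=0,\qquad L'(t_1)=2\beta,\qquad L''(t_1)=2\beta(d+1-b)/n .$$
By (7), $n(\bar t-t_1)=-(p-1)K(2)/L_0'(2)+o(1)$. Therefore
$$nF''(\bar t)=2\beta(d+1-b)+(p-1)\Big(K''-\frac{KL_0'''}{L_0'}\Big)(2)+o(1). \tag{8}$$
If $\beta_0\ne1/2$, the first term diverges and dominates. If $\beta_0=1/2$, then
$$L_0(2+x)=x-\frac{x^3}6+\frac{x^4}8+O(x^5),\qquad K(2+x)=4+4x-2x^2+O(x^3),$$
so the second term in (8) vanishes. Thus, when $b\ne d+1$, $F''(\bar t)$ eventually has the sign of $d+1-b$. By (L), this proves (ii) for $b\ge d+2$.

*Step 3: all amplitudes when $b\le d$.* Here $0<\beta_0\le1/2$. By (H), we must show that $\Psi(x)=F(\bar t+x)+F(\bar t-x)$ is positive for $0<x<\bar t$.

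Suppose that $\Psi(x_n)\le0$ along a subsequence, with $0<x_n<\bar t$ and $x_n\to x_0$. Then
$$\Psi(x_n)\to\log\big(1+2\beta_0(1-2\beta_0)x_0^2+\beta_0^2x_0^4\big),$$
which forces $x_0=0$. Taylor's formula now gives
$$\Psi(x_n)=F''(\bar t)\,x_n^2+\big(L_0^{(4)}(2)/12+o(1)\big)x_n^4 .$$
If $\beta_0<1/2$, the first coefficient has a positive limit. If $\beta_0=1/2$, the first is positive by Step 2 and the second tends to $1/4$. Either way $\Psi(x_n)>0$ eventually, a contradiction. This proves (i).

*Step 4: the case $b=d+1$.* Use the variable $u=b\theta$ instead of $t$, and put $\epsilon=1/b$. Then $G=1-2u+2u^2$, $Z=1+\theta X(T-2)$, and
$$\mathbb E[(\theta X)^jT^l]=2^lu^{j+l}\prod_{i=0}^{j-1}(1+2i\epsilon)\prod_{i=0}^{l-1}\big(1+(j+i-1)\epsilon\big). \tag{9}$$
So $G^jm_j$ is a polynomial in $(u,\epsilon)$. By Step 1, $m_2=O(\epsilon)$ and $m_3,m_4=O(\epsilon^2)$. The central limit theorem and the moment bounds give $m_4=3m_2^2+o(\epsilon^2)$. Taking logarithms in (6), we obtain near $u=1$
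$$F=L+(p-1)\Big[\frac{m_2}2+\frac{p-2}6m_3+\frac{3-2p}4m_2^2+o(\epsilon^2)\Big].$$
The bracket has the form $\epsilon K_1+\epsilon^2(K_2+pK_3)+o(\epsilon^2)$, with fixed smooth functions $K_i$ of $u$. Also $L(1)=L''(1)=0$ and $L'(1)=2$. Solving $F(\bar u)=0$ to second order and substituting, we find
$$F''(\bar u)=(p-1)\big[c_0\epsilon+(c_1+c_2p)\epsilon^2+o(\epsilon^2)\big],$$
with absolute constants $c_0,c_1,c_2$.

We read these constants off from $p=2$ and $p=3$. Put $x=u-1$. Monomials $x^i\epsilon^j$ with $j\ge3$ or $i+j\ge5$ do not affect the result. Omitting them, (9) gives
$$\begin{aligned}
\mathbb EZ^2&=(1+4x+8x^2+8x^3+4x^4)+\epsilon(4+24x+56x^2+56x^3)+\epsilon^2(16+80x+144x^2),\\
\mathbb EZ^3&=(1+6x+18x^2+32x^3+36x^4)+\epsilon(12+96x+336x^2+648x^3)+\epsilon^2(112+912x+3120x^2).
\end{aligned}$$
Up to $O(\epsilon^3)$, the values at the point where $h=1$ are as follows.

| $p$ | $\bar u-1$ | $h'$ | $h''$ | $pF''=h''-h'^2$ |
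|---|---|---|---|---|
| $2$ | $-\epsilon$ | $4+8\epsilon-8\epsilon^2$ | $16+64\epsilon$ | $0$ |
| $3$ | $-2\epsilon+\frac43\epsilon^2$ | $6+24\epsilon$ | $36+288\epsilon+448\epsilon^2$ | $-128\epsilon^2$ |

Therefore
$$F''(\bar u)=(p-1)\,\epsilon^2\big[\tfrac{64}3(2-p)+o(1)\big].$$
This is negative for all $p<1$ once $d$ is large, and (L) completes the proof. $\square$

#### Proof of Theorem 3(i)

If $s<2$, then (4) gives $d\ge C_mb$, and Lemma 4 with (H) applies. Assume $s\ge2$.

Put $N(\theta)=h(s,\theta)^{1/s}$. This is the $L^s$ norm of an affine function of $\theta$, so it is convex. It is also $C^2$, with $N(0)=N(\bar\theta)=1$ and $N'(0)=-b$. Hence $N\le1$ on $[0,\bar\theta]$ and $\nu:=N'(\bar\theta)>0$.

*Step 1: reduction.* We claim that it suffices to prove
$$NN''>mN'^2\quad\text{at every }\theta\in(0,\bar\theta]\text{ with }N'(\theta)>0. \tag{10}$$
Put $l=m-1$. By (10), $N^{-l}$ is strictly concave between the largest minimizer of $N$ and $\bar\theta$. It also attains its maximum at that minimizer. Therefore
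$$N(\bar\theta-x)^{-l}<1+l\nu x\qquad(0<x\le\bar\theta).$$
Convexity gives $N(\bar\theta+x)\ge1+\nu x$ for $x\ge0$.

Take $m$ points as in (H). Their positive deviations from $\bar\theta$ sum to some $V>0$, and their negative deviations sum to $-V$. The product of $N$ over the points above $\bar\theta$ is at least $1+\nu V$. There are at most $l$ points $\bar\theta-x_j$ below $\bar\theta$, so the arithmetic-geometric mean inequality gives
$$\prod_jN(\bar\theta-x_j)^{-1}<\prod_j(1+l\nu x_j)^{1/l}\le1+\nu V .$$
This verifies the hypothesis of (H).

*Step 2: a Cauchy–Schwarz bound.* In terms of $h$, (10) reads $s\,hh''>(s-1+m)h'^2$. Put $\zeta=Bw_+^2/Z\in[0,1]$. Differentiating (2) gives
$$h'\le s\,\mathbb E[Z^{p-1}BRw_+],\qquad h''\ge s\,\mathbb E\big[Z^{p-1}BR^2(1+(s-2)\zeta)\big].$$
When $h'>0$, Cauchy–Schwarz yields $h'^2\le s\,h''\,\mathbb E[Z^p\zeta/(1+(s-2)\zeta)]$. So (10) follows from
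$$\mathbb E\Big[Z^p\,\frac{1-(m+1)\zeta}{1+(s-2)\zeta}\Big]>0 .$$
The fraction decreases in $\zeta$, and it is at least $-m/(s-1)\ge-2m/s$.

Suppose $\zeta\le\epsilon\le1/(2m+2)$ on an event $\mathcal E$, and put $Q=\mathbb E[Z^p;\mathcal E]$. On $\mathcal E$ the fraction is at least $1/(2+2s\epsilon)$. Since $h\le1$, it is enough to show
$$Q>4m(1-Q)(1/s+\epsilon). \tag{11}$$

*Step 3: choice of the event.* Put $D=\max(d,s)$ and $H=(1+\omega_*)^{b/2}\ge b$. By (4), $D\ge C_mbH$.

Jensen's inequality gives $\mathbb EZ\le1$ at $\bar\theta$, that is, $\bar\theta\le2/(n+2)$. Since $Z\ge(1-\theta X)^2$, Lemma 3(a) gives
$$2s\bar\theta\le\omega_* . \tag{12}$$
Together these show that $\theta\le2/D$ for $\theta\le\bar\theta$.

Let $\ell=100m$ and $\mathcal E=\{X\le\ell b,\ Y\le\ell d\}$. Take $C_m$ large in terms of $\ell$. On $\mathcal E$ we have $\theta X\le1/2$, so $Z\ge1/4$ and
$$\zeta\le4\theta^2XR\le\epsilon:=32\ell^2b/D\le1/(2m+2).$$
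On the same event, $s\theta^2X^2\le4\ell^2b^2/D\le4\ell^2/C_m$, and therefore
$$Z^p\ge(1-\theta X)^s\ge e^{-s\theta X-4\ell^2/C_m}.$$
Reweighting by $e^{-s\theta X}$ scales $X$ down and leaves $Y$ unchanged. By Markov's inequality, $\mathcal E$ has reweighted probability at least $1-2/\ell$. For large $C_m$ we conclude that
$$Q\ge(1-3/\ell)(1+2s\theta)^{-b/2}.$$

There are two cases.

- If $s\le D/(2\ell b)$, then $(1+2s\theta)^{-b/2}\ge e^{-bs\theta}\ge1-1/\ell$. Hence $Q\ge1-4/\ell$, and the right side of (11) is at most $16m/\ell=0.16<Q$.
- If $s>D/(2\ell b)$, then $1/s+\epsilon\le34\ell^2/(C_mH)$, while (12) gives $Q\ge1/(2H)$. So (11) holds once $C_m>272m\ell^2$. $\square$

#### Proof of Theorem 3(ii)

All asymptotics are as $d\to\infty$, uniformly in the admissible $b$. For large $d$ we have $b\ge(\kappa_*+\varepsilon/2)\log n$. We can therefore fix $\delta>0$ so small that $\omega_0=(1-2\delta)\omega_*\ge2$ and
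$$(1+(1-\delta)\omega_0)^{-b/2}\le n^{-1-2\delta}.$$
Take $p=\lceil n^{1+\delta}\rceil$ and $s=2p$, so $n=o(s)$.

*Step 1: the stepsize.* By (2), $Z^p\le e^{-(1-\delta)s\theta X}$ when $T\le2\delta$. Moreover $Z\le1$ when $T\le2$, and $Z\le w^2$ when $T>2$. For $\omega=2s\theta\in[\omega_0,\omega_*]$, Lemma 3(c) gives
$$\mathbb E[Z^p;\,w\le6/5]\le n^{-1-2\delta}+2^{n/2}e^{-\delta s/\omega}+2^{n/2}(6/5)^se^{-s/\omega}=o(1/s). \tag{13}$$
Here we used $\log(6/5)<1/\omega_*$.

At $\omega=\omega_0$, Lemma 3(b) and (13) give $h=o(1)$. At $\omega=\omega_*$, Lemma 3(a) gives $h\ge1$. So $h(s,\bar\theta)=1$ for some $\bar\theta$ with $2s\bar\theta\in[\omega_0,\omega_*]$. Strict convexity of $h(\cdot,\bar\theta)$ shows that this stepsize is stable, with $\alpha_c=s$.

Put $\lambda=1/(2\bar\theta)\in[s/4,s/2]$ and $W=\lambda w$. Let tildes refer to the probability measure $Z^p\,d\mathbb P$. Differentiating the density of $T$ twice gives
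$$\bar\theta^2\,\partial_\theta^2\log h(s,\bar\theta)=\widetilde{\operatorname{Var}}\,W-2\,\widetilde{\mathbb E}(W+\lambda)+n/2. \tag{14}$$

*Step 2: concavity of $\log g$ for $w>6/5$.* Expand $g(w)=\sum_{i=0}^pc_iw^{2(p-i)}$, where $c_i=\binom pi\mathbb E[(1-B)^iB^{p-i}]$. Let $J$ be a random integer with $\mathbb P(J=i)\propto c_iw^{-2i}$. The Beta moments give $(i+1)\mathbb P(J=i+1)=\phi(i)\mathbb P(J=i)$ for $0\le i\le p$, where
$$\phi(i)=w^{-2}\Big(\frac{d-1}2+i\Big)\frac{p-i}{b/2+p-i-1}.$$
Since $b>2$, the last fraction is decreasing and lies in $[0,1]$. Thus $\phi(i)-iw^{-2}$ is non-increasing and at most $n$. Consequently
$$\mathbb EJ=\mathbb E\phi(J)\le n+w^{-2}\,\mathbb EJ,\qquad \operatorname{Var}J=\mathbb EJ+\operatorname{Cov}(J,\phi(J))\le\mathbb EJ+w^{-2}\operatorname{Var}J .$$
Both $\mathbb EJ$ and $\operatorname{Var}J$ are therefore $O(n)$, uniformly in $w>6/5$. It follows that
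$$w(\log g)'\le s,\qquad w^2(\log g)''=4\operatorname{Var}J+2\,\mathbb EJ-s\le-(s-Cn). \tag{15}$$

*Step 3: the variance.* Under the reweighted measure conditioned on $w>6/5$, the variable $W$ has density proportional to
$$e^{-U(W)}=g(W/\lambda)\,(W+\lambda)^{n/2-1}e^{-W},\qquad W>6\lambda/5 .$$
Let $\mu$ and $v$ be its mean and variance.

By (15), the ratio of this density to $W^{s+n/2}e^{-W}$ is non-increasing. So $W$ is stochastically dominated by a Gamma$(s+n/2+1)$ variable conditioned to exceed $6\lambda/5\le3s/5$. That conditioning event has probability tending to $1$. Hence $0<\mu\le(1+o(1))s$.

The Brascamp–Lieb (1976) inequality states that a density proportional to $e^{-U}$ on an interval, with $U''>0$, has variance at most $\mathbb E[1/U'']$. By (15), $U''\ge(s-Cn)/W^2$. Thus $v\le(v+\mu^2)/(s-Cn)$, which gives $v\le\mu+o(s)$.

On $\{w\le6/5\}$ we have $|W|=O(s)$, and by (13) this event has reweighted probability $o(1/s)$. Therefore
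$$\widetilde{\operatorname{Var}}\,W\le\widetilde{\mathbb E}(W-\mu)^2\le\mu+o(s),\qquad \widetilde{\mathbb E}W=\mu+o(1).$$
The right side of (14) is at most $-\mu-2\lambda+o(s)<0$, and (L) applies. $\square$

#### Proof of Theorem 4

Fix $u>0$. Put $s=u/\varepsilon$ and $\theta_k=\varepsilon\eta_k\|\Sigma\|/b$. Then $\omega_k=2s\theta_k$ does not depend on $\varepsilon$, and its essential supremum is $\omega_{\max}=2u\eta_{\max}\|\Sigma\|/b$.

*Suppose $\omega_{\max}<\omega_*$.* Choose $\delta\in(0,1)$ with $\omega_{\max}/(1-\delta)<\omega_*$. Put $S=I-M_k$ and $T=\theta_k\sum_{i\in\Omega_k}\|\Sigma^{-1/2}a_i\|^2$. Then $0\preceq S\preceq TI$, and $T\sim\theta_k\chi^2_{bd}$ under $\mathbb P_\eta$. For a unit vector $x$, considering the cases $T\le2\delta$, $2\delta<T\le2$ and $T>2$ gives
$$\|M_kx\|^s\le e^{-(1-\delta)s\,x^TSx}+\mathbf 1_{\{T>2\delta\}}+(T-1)_+^s .$$
The variable $s\,x^TSx$ has law $(u\eta_k/b)(x^T\Sigma x)\chi^2_b$. So the first term has expectation at most $1-c$, with $c>0$ independent of $\varepsilon$, $x$ and $\eta_k$. By Lemma 3(b) and (c), the expectations of the other two terms tend to zero uniformly.

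Thus $\mathbb E\|\Pi_k\|^s$ decays geometrically for small $\varepsilon$. The schedule is then stable, and $\alpha\ge\alpha^{\rm av}\ge u/\varepsilon$.

*Suppose $\omega_{\max}>\omega_*$.* Let $e$ be a unit top eigenvector of $\Sigma$. The components of $a_i$ orthogonal to $e$ are centered and independent of $e^Ta_i$. Averaging over them, Jensen's inequality gives, for $s\ge1$,
$$\mathbb E_\eta|e^TM_kx|^s\ge\mathbb E_\eta|1-\theta_kX|^s\,|e^Tx|^s .$$
Iterating yields $\Lambda(s)\ge\mathbb E\log\mathbb E_\eta|1-\theta_0X|^s$.

The logarithm is always at least $s\log(1-b\theta_0)$, which is bounded below as $\varepsilon\to0$. On the event $\{2s\theta_0>(\omega_*+\omega_{\max})/2\}$, which has a fixed positive probability, Lemma 3(a) shows that it is at least $c's$ with $c'>0$. Hence $\Lambda(s)>0$ for small $\varepsilon$, and $\alpha<u/\varepsilon$.

Letting $u$ approach $\omega_*b/(2\|\Sigma\|\eta_{\max})$ from both sides proves the limit. Applying it also to the constant schedule $\mathbb E[\eta_0]$ gives the ratio. $\square$
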